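\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\top}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Iterated Extended Kalman Smoother-Based ADMM in $L_1$-Regularized State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained convergence proof for IEKS-ADMM, the method of Gao, Tronarp, and S\"arkk\"a for $L_1$-regularized state estimation. A projection onto a cone of sign constraints bounds the change in the multiplier, and this gives a function that decreases at every iteration. The argument needs no rank condition on the analysis operator, and it covers linear and nonlinear models together. We prove the original main theorem as stated, and we also establish its premise, the convergence of the batch method. Two examples show that the original lemma on this premise is false as printed: the local minimum has to be isolated, and the penalty threshold for full column rank has to be enlarged. The threshold for full row rank is retained exactly.
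\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{PARSE} structure in a dynamic signal can be encoded by adding an $L_1$-penalty to the cost function of a smoother. Gao, Tronarp, and S\"arkk\"a \cite{Gao} minimize such costs by the alternating direction method of multipliers (ADMM), and they solve the state subproblem by the iterated extended Kalman smoother (IEKS). Their main result \cite[Theorem~2]{Gao} says that IEKS-ADMM converges to a local minimum whenever its batch Gauss--Newton (GN) counterpart does. The premise is supplied by \cite[Lemma~3]{Gao} under either of two rank conditions. We treat both statements, since the difficulty lies in the second.

The second statement needs repair. Its proof uses the identity $\nabla\theta_1(\x^{(k+1)})=\Om^\T\et^{(k+1)}$, which omits the term $\rho\Om^\T(\w^{(k)}-\w^{(k+1)})$. For full column rank, it also leaves the ascent caused by the multiplier update uncontrolled. Section~\ref{sec:examples} shows that the statement itself fails.

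Standard analyses of nonconvex ADMM \cite{LiPong,Wang,Themelis} control this ascent by updating the smooth block last and imposing a range condition. Here the nonsmooth block comes last. For this order, Xie, Yang, and Li \cite{Xie} prove local convergence under a second-order condition. The closest work is that of Lin, Yang, Chen, and Ma \cite{Lin}. For a much wider class of problems, they prove stationarity of cluster points, and convergence under the Kurdyka--{\L}ojasiewicz property. They add a squared residual to the augmented Lagrangian, and they bound the ascent by comparison with a nearby feasible point. We use both of these ideas. Their comparison is available near stationary points, so their proof also needs an exit-time argument and a weighted summation by parts. For exact updates in the present splitting they assume full column rank, and their threshold may depend on a bound for the initial point.

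Our observation is that, for the $L_1$-norm, the comparison point can be taken to be a projection onto a cone. It then exists at every iterate, keeps the same multiplier, and obeys one global bound. A one-step inequality therefore suffices. The bound is an instance of Hoffman's \cite{Hoffman}, which Zhang and Luo \cite{Zhang} have used for a smoothed primal-dual method. This paper makes three contributions:
\begin{enumerate}
\item We prove convergence for an operator of any rank, with an explicit threshold that does not depend on the initial point. The linear result \cite[Theorem~1]{Gao} is a corollary.
\item We prove \cite[Theorem~2]{Gao} directly. A second short computation recovers the exact threshold of \cite{Gao} for full row rank.
\item We show by examples why \cite[Lemma~3]{Gao} has to be amended.
\end{enumerate}

The remainder of this section describes the problem and the algorithm. Section~\ref{sec:conv} contains the convergence analysis, and Section~\ref{sec:examples} contains the examples. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\x\|_{\mb R}^2=\x^\T\mb R\x$, and $\psi^*$ for the convex conjugate of $\psi$.

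\subsection{Problem Formulation}
Let $\mb a_t$ and $\mb h_t$ be twice continuously differentiable transition and measurement functions, and let the covariances $\mb P_1^-$, $\mb Q_t$, $\mb R_t$ be positive definite. For a trajectory $\x=(\x_1,\ldots,\x_T)$, put
\begin{align*}
\theta_1(\x)={}&\tfrac12\|\x_1-\mb m_1^-\|^2_{(\mb P_1^-)^{-1}}
+\tfrac12\sum_{t=1}^T\|\mb y_t-\mb h_t(\x_t)\|^2_{\mb R_t^{-1}}\\
&+\tfrac12\sum_{t=2}^T\|\x_t-\mb a_t(\x_{t-1})\|^2_{\mb Q_t^{-1}}.
\end{align*}
Given $\lambda>0$ and $\Om=\operatorname{blkdiag}(\Om_1,\ldots,\Om_T)\ne\mb0$, the task is to minimize
\[
F(\x)=\theta_1(\x)+\lambda\|\Om\x\|_1 .
\]
The function $F$ is nonnegative. It is also coercive, because a bound on $\theta_1$ bounds $\x_1$, then $\x_2$, and so on. A Karush--Kuhn--Tucker (KKT) point is a triple $(\x,\w,\et)$ with
\[
\w=\Om\x,\quad \nabla\theta_1(\x)=\Om^\T\et,\quad -\et\in\lambda\,\partial\|\w\|_1 .
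\]
Its first component is called \emph{stationary}. Every local minimizer is stationary. We call a stationary point \emph{isolated} if some neighborhood of it contains no other stationary point.

\subsection{Variable Splitting}
For $\rho>0$, the augmented Lagrangian is
\begin{align*}
\mathcal L(\x,\w;\et)={}&\theta_1(\x)+\lambda\|\w\|_1\\
&+\ip{\et}{\w-\Om\x}+\tfrac\rho2\|\w-\Om\x\|^2,
\end{align*}
and ADMM is the iteration
\begin{subequations}\label{eq:admm}
\begin{align}
\x^{(k+1)}&=\arg\min_{\x}\mathcal L(\x,\w^{(k)};\et^{(k)}),\label{eq:xstep}\\
\w^{(k+1)}&=\arg\min_{\w}\mathcal L(\x^{(k+1)},\w;\et^{(k)}),\label{eq:wstep}\\
\et^{(k+1)}&=\et^{(k)}+\rho(\w^{(k+1)}-\Om\x^{(k+1)}).
\end{align}
\end{subequations}
With $\z=\w^{(k)}+\et^{(k)}/\rho$, step \eqref{eq:xstep} minimizes the sum of squares
\begin{equation}\label{eq:f}
f(\x)=\theta_1(\x)+\tfrac\rho2\|\Om\x-\z\|^2 .
\end{equation}
GN-ADMM performs this step by the inner loop $\x\leftarrow\x-\mb M(\x)^{-1}\nabla f(\x)$, started at $\x^{(k)}$. Here $\mb M=\mb J^\T\mb J$, where $\mb J$ is the Jacobian of the weighted residuals in \eqref{eq:f}. The prior and transition residuals have an invertible block triangular Jacobian, so $\mb M\succ\rho\Om^\T\Om$. We put $\mb H=\nabla^2f-\mb M$. Neither $\mb M$ nor $\mb H$ depends on $\z$.

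\subsection{The Iterated Extended Kalman Smoother}
Linearize $\mb a_t$ and $\mb h_t$ at the current trajectory, and write the linearized transition as $\mb A_t\x_{t-1}+\mb b_t$. The next GN iterate is the unique minimizer of
\begin{align*}
V(\x)={}&\tfrac12\|\x_1-\mb m_1^-\|^2_{(\mb P_1^-)^{-1}}+\sum_{t=1}^T\ell_t(\x_t)\\
&+\tfrac12\sum_{t=2}^T\|\x_t-\mb A_t\x_{t-1}-\mb b_t\|^2_{\mb Q_t^{-1}},
\end{align*}
where $\ell_t$ is the sum of the linearized measurement term and $\frac\rho2\|\Om_t\x_t-\z_t\|^2$. Both terms have the form $\frac12\|\mb C\x_t-\mb c\|^2_{\mb N^{-1}}$. The Kalman update of a pair $(\mb m,\mb P)$ for such a term is
\begin{equation}\label{eq:update}
\begin{gathered}
\mb K=\mb P\mb C^\T(\mb C\mb P\mb C^\T+\mb N)^{-1},\\
\mb m'=\mb m+\mb K(\mb c-\mb C\mb m),\quad \mb P'=(\mb I-\mb K\mb C)\mb P.
\end{gathered}
\end{equation}
One IEKS pass obtains $(\mb m_t,\mb P_t)$ from $(\mb m_t^-,\mb P_t^-)$ by these two updates, and predicts
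\begin{equation}\label{eq:predict}
\begin{aligned}
\mb m_{t+1}^-&=\mb A_{t+1}\mb m_t+\mb b_{t+1},\\
\mb P_{t+1}^-&=\mb A_{t+1}\mb P_t\mb A_{t+1}^\T+\mb Q_{t+1}.
\end{aligned}
\end{equation}
It returns the trajectory given by $\mb m_T^s=\mb m_T$ and
\begin{equation}\label{eq:back}
\mb m_t^s=\mb m_t+\mb P_t\mb A_{t+1}^\T(\mb P_{t+1}^-)^{-1}(\mb m_{t+1}^s-\mb m_{t+1}^-).
\end{equation}
IEKS-ADMM uses such passes as its inner loop.

\section{Convergence of IEKS-ADMM}\label{sec:conv}

\subsection{Assumptions}
\begin{assumption}\label{as:L}
The map $\nabla\theta_1$ is $L$-Lipschitz.
\end{assumption}

The two alternative conditions in \cite{Gao} are the following, with $\mu_x,\kappa_a,\kappa_b>0$.

\textbf{Case (a):} $f$ is $\mu_x$-strongly convex, $\Om\Om^\T\succeq\kappa_a^2\mb I$, and $\rho>2L^2/(\kappa_a^2\mu_x)$.

\textbf{Case (b):} $\Om^\T\Om\succeq\kappa_b^2\mb I$ and $\rho>L/\kappa_b^2$.

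Case (b) does not imply convergence, and we replace it by a condition that does not involve the rank. Let $\kappa$ be the largest number such that $\|\Om^\T\mb v\|\ge\kappa\|\mb v\|$ whenever the rows of $\Om$ indexed by the support of $\mb v$ are linearly independent. There are finitely many supports, so $0<\kappa\le\|\Om\|$.

\textbf{Case (c):} For some $\rho_0>0$ and $0<\mu_0\le L$, the function $\theta_1(\x)+\frac{\rho_0}2\|\Om\x\|^2$ is $\mu_0$-strongly convex, and
\begin{equation}\label{eq:threshold}
\rho\ge\max\Big\{\frac{19\|\Om\|^2\rho_0}{\kappa^2},\ \frac{3L}{\kappa}\sqrt{\frac{\rho_0}{\mu_0}}\Big\}.
\end{equation}

If $\Om^\T\Om\succeq\kappa_b^2\mb I$, we may take $\rho_0=2L/\kappa_b^2$ and $\mu_0=L$. Case (c) then becomes Case (b) with the corrected threshold
\begin{equation}\label{eq:bfixed}
\rho\ge\frac{38\|\Om\|^2}{\kappa^2}\cdot\frac{L}{\kappa_b^2}.
\end{equation}

\begin{assumption}\label{as:rho}
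Case (a) or Case (c) holds.
\end{assumption}

\subsection{The Outer Iteration}
Both assumptions are in force in this subsection and in Appendix~\ref{app:descent}. In both places we take $\rho=1$. This is achieved by dividing $\theta_1,\lambda,\et,L,\mu_x,\mu_0,\rho_0$ by $\rho$, which preserves the assumptions and the iteration.

Since $f$ is strongly convex, it has a unique minimizer $X(\z)$, and $X$ is Lipschitz. We use the Douglas--Rachford form of ADMM \cite{Eckstein}. Given a vector $\s$, let $\uu$ be $\s$ with its entries clipped to $[-\lambda,\lambda]$, and put
\begin{gather*}
\w=\s-\uu,\qquad \x=X(\w-\uu),\\
\dd=\Om\x-\w,\qquad \s^+=\s+\dd .
\end{gather*}
All of these are Lipschitz functions of $\s$. Step \eqref{eq:wstep} is soft thresholding. Hence, for $k\ge1$, the vector $\s=\s^{(k)}:=\Om\x^{(k)}-\et^{(k-1)}$ gives
\[
(\uu,\w,\x,\s^+)=(-\et^{(k)},\w^{(k)},\x^{(k+1)},\s^{(k+1)}).
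\]
The KKT points are exactly the triples $(\x,\w,-\uu)$ with $\dd=\mb0$.

A superscript $+$ denotes evaluation at $\s^+$, and $\Delta$ denotes the change from $\s$ to $\s^+$. The definitions give
\begin{gather}
\nabla\theta_1(\x)=-\Om^\T(\uu+\dd),\label{eq:grad}\\
\Delta\uu=\dd-\Delta\w=\Om\x-\w^+,\label{eq:du}\\
\ip{\uu}{\w}=\lambda\|\w\|_1,\quad
\ip{\Delta\uu}{\w}\le0\le\ip{\Delta\uu}{\w^+}.\label{eq:sign}
\end{gather}
The following lemma takes the place of a rank condition.

\begin{lemma}[Sign correction]\label{lem:sign}
For every $\s$ there is an $\tilde\x$ with $\|\tilde\x-\x\|\le\|\dd\|/\kappa$ and $\ip{\uu}{\Om\tilde\x}=\lambda\|\Om\tilde\x\|_1$. Consequently,
\begin{equation}\label{eq:key}
\|\Delta\uu\|^2\le\ip{\Delta\uu}{\Om\x}\le\|\Om^\T\Delta\uu\|\,\|\dd\|/\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\x$ be the projection of $\x$ onto the cone of all $\bm\xi$ with $(\Om\bm\xi)_j\le0$ when $w_j\le0$ and $(\Om\bm\xi)_j\ge0$ when $w_j\ge0$. A nonzero entry of $\Om\tilde\x$ has the sign of $w_j\ne0$, so $\ip{\uu}{\Om\tilde\x}=\lambda\|\Om\tilde\x\|_1$.

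The vector $\x-\tilde\x$ is orthogonal to $\tilde\x$ and is a nonnegative combination of the constraint normals. By Carath\'eodory's theorem, the normals used can be taken linearly independent. Thus $\x-\tilde\x=\Om^\T\mb v$ with $\ip{\mb v}{\w}\le0$ and $\kappa\|\mb v\|\le\|\x-\tilde\x\|$. Therefore
\[
\|\x-\tilde\x\|^2=\ip{\mb v}{\Om\x}\le\ip{\mb v}{\dd}\le\|\x-\tilde\x\|\,\|\dd\|/\kappa .
\]
The first inequality in \eqref{eq:key} follows from \eqref{eq:du} and \eqref{eq:sign}. For the second, $\|\uu^+\|_\infty\le\lambda$ gives $\ip{\Delta\uu}{\Om\tilde\x}\le0$, so $\ip{\Delta\uu}{\Om\x}\le\ip{\Om^\T\Delta\uu}{\x-\tilde\x}$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
There are a continuous function $E$ and constants $c_1,c_2>0$ such that, for every $\s$,
\begin{enumerate}
\item[(i)] $E(\s^+)\le E(\s)-c_1\|\dd\|^2$;
\item[(ii)] $E(\s)\ge F(\tilde\x)$ for some $\tilde\x$ with $\|\tilde\x-\x\|\le c_2\|\dd\|$;
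\item[(iii)] $E(\s)=F(\x)$ if $\dd=\mb0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The computation is in Appendix~\ref{app:descent}. In Case (c), $E$ is $\mathcal L$ plus a multiple of $\|\dd\|^2$.
\end{proof}

What remains for the outer iteration is compactness. Part (ii) below follows the pattern of the capture theorem for gradient methods \cite{Bertsekas}.

\begin{lemma}[Convergence of ADMM]\label{lem:admm}
The iteration \eqref{eq:admm} has the following properties.
\begin{enumerate}
\item[(i)] From any start, it is bounded and its cluster points are KKT points. If $\x^{(k)}$ clusters at an isolated stationary point, then $(\x^{(k)},\w^{(k)},\et^{(k)})$ converges.
\item[(ii)] Let $\x^\star$ be an isolated local minimizer, and let $r>0$. From every start close enough to a KKT point $(\x^\star,\Om\x^\star,\bar\et)$, the iterates $\x^{(k)}$ stay within $r$ of $\x^\star$ and converge to it.
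\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:descent}, $E\ge0$, so $\dd^{(k)}=\s^{(k+1)}-\s^{(k)}\to\mb0$. Also $F(\tilde\x^{(k)})\le E(\s^{(1)})$. Coercivity bounds $\tilde\x$, hence $\x$, and hence $\s=\Om\x+\uu-\dd$ along the sequence. Every cluster point has $\dd=\mb0$ and so gives a KKT point.

The bounded sequence $\x^{(k)}$ has vanishing steps, so its cluster set is connected. If this set contains an isolated stationary point $\x^\star$, then $\x^{(k)}\to\x^\star$, $\w^{(k)}\to\Om\x^\star$, and $\Om^\T\uu^{(k)}\to-\nabla\theta_1(\x^\star)$.

To see that $\uu^{(k)}$ converges, choose a cluster point $\bar\uu$ for which $I=\{j:|\bar u_j|<\lambda\}$ is largest. Suppose that $\uu^{(k)}\not\to\bar\uu$, and fix a small $\varepsilon>0$. First exits from the $\varepsilon$-ball about $\bar\uu$ give stretches of iterates within $2\varepsilon$ of $\bar\uu$, whose first points tend to $\bar\uu$ and whose last points tend to some $\bar\uu+\mb v$ with $\|\mb v\|=\varepsilon$. Then $\Om^\T\mb v=\mb0$, and $\mb v$ is supported on $I$ by maximality. On these stretches $\w^{(k)}$ vanishes on $I$, so
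\[
\ip{\mb v}{\uu^{(k)}-\uu^{(k-1)}}=\ip{\mb v}{\Om\x^{(k)}-\w^{(k)}}=0 .
\]
Summing over a stretch and passing to the limit gives $\|\mb v\|^2=0$, a contradiction.

(ii) The function $\nu(\s)=\|\x-\x^\star\|+c_2\|\dd\|$ has compact sublevel sets. It is Lipschitz and $\s^+-\s=\dd$, so $\nu(\s^+)\le\alpha\nu(\s)$ for a constant $\alpha>1$. Decrease $r$ so that, within distance $\alpha^2r$ of $\x^\star$, the point $\x^\star$ minimizes $F$ and is the only stationary point.

On the compact set $\{r\le\nu\le\alpha r\}$ we have $\dd\ne\mb0$, and Lemma~\ref{lem:descent} gives $E(\s)>E(\s^+)\ge F(\x^\star)$. Hence $E\ge\beta$ on this set for some $\beta>F(\x^\star)$. It follows that the open set $U=\{\nu<r,\ E<\beta\}$ is invariant under $\s\mapsto\s^+$. It contains $\Om\x^\star-\bar\et$ by Lemma~\ref{lem:descent}(iii). For a close enough start, continuity gives $\s^{(1)}\in U$ and places $\x^{(0)},\x^{(1)}$ within $r$ of $\x^\star$. All $\x^{(k)}$ then stay within $r$ of $\x^\star$, and part (i) finishes the proof.
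\end{proof}

\subsection{The Inner Iteration and the Main Theorem}
We return to general $\rho$. The GN hypothesis of \cite{Gao} is
\begin{equation}\label{eq:gn}
\|\mb H(\x)\|\le\epsilon_h<\mu^2,\qquad \mb M(\x)\succeq\mu^2\mb I .
\end{equation}
We need it at one point only.

\begin{lemma}[Convergence of GN]\label{lem:gn}
Let Assumption~\ref{as:L} hold, and let $f$ be strongly convex with minimizer $\hat\x$.
\begin{enumerate}
\item[(i)] If the GN loop converges, its limit is $\hat\x$. In Case (b), it converges from every start.
\item[(ii)] If \eqref{eq:gn} holds at $\x^\star$, there is an $r>0$, independent of $\z$, such that the loop converges whenever its start and $\hat\x$ are within $r$ of $\x^\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
The argument is standard and is given in Appendix~\ref{app:gn}.
\end{proof}

We can now state the main result. Part (i) is \cite[Theorem~2]{Gao}, and parts (ii) and (iii) replace \cite[Lemma~3]{Gao}. The equivalence behind part (i) is due to Bell \cite{Bell}. We verify it with adjoint variables of the Bryson--Frazier type \cite{Bryson}.

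\begin{theorem}[Convergence of IEKS-ADMM]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] With the same start and inner stopping rule, IEKS-ADMM and GN-ADMM have the same iterates. In particular, if GN-ADMM converges to a local minimum, then IEKS-ADMM converges to that minimum.
\end{enumerate}
Now let Assumptions~\ref{as:L} and \ref{as:rho} hold, and let each inner loop be run to its limit.
\begin{enumerate}
\item[(ii)] Whenever these limits exist, the iterates are bounded and their cluster points are KKT points. The whole sequence converges if $\x^{(k)}$ clusters at an isolated stationary point. For full column rank with \eqref{eq:bfixed}, the inner limits exist from every start.
\item[(iii)] Let $\x^\star$ be an isolated local minimizer at which \eqref{eq:gn} holds. From every start close enough to a KKT point $(\x^\star,\Om\x^\star,\bar\et)$, all inner limits exist and the iterates converge to a KKT point $(\x^\star,\Om\x^\star,\et^\star)$.
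\end{enumerate}
\end{theorem}

\begin{proof}
(i) In \eqref{eq:update} we have $\mb P'\mb C^\T=\mb K\mb N$. Hence, for every $\bm\xi$,
\begin{align*}
\bm\xi-\mb m'&=(\mb I-\mb K\mb C)(\bm\xi-\mb m)+\mb K(\mb C\bm\xi-\mb c)\\
&=\mb P'\big[\mb P^{-1}(\bm\xi-\mb m)+\mb C^\T\mb N^{-1}(\mb C\bm\xi-\mb c)\big].
\end{align*}
Comparing linear parts shows that $\mb P'\succ\mb0$. Put $\mb p_t=(\mb P_t^-)^{-1}(\mb m_t^s-\mb m_t^-)$, and read $\mb A_{T+1}^\T\mb p_{T+1}$ as zero. Applying the identity to both updates and then using \eqref{eq:back} gives
\[
\mb p_t+\nabla\ell_t(\mb m_t^s)=\mb P_t^{-1}(\mb m_t^s-\mb m_t)=\mb A_{t+1}^\T\mb p_{t+1}.
\]
For $t\ge2$, equations \eqref{eq:predict} and \eqref{eq:back} give
\[
\mb m_t^s-\mb A_t\mb m_{t-1}^s-\mb b_t=(\mb P_t^--\mb A_t\mb P_{t-1}\mb A_t^\T)\mb p_t=\mb Q_t\mb p_t .
\]
Thus $\nabla_{\x_t}V(\mb m^s)=\mb p_t+\nabla\ell_t(\mb m_t^s)-\mb A_{t+1}^\T\mb p_{t+1}=\mb0$ for all $t$. An IEKS pass is therefore a GN step.

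(ii) By part (i) and Lemma~\ref{lem:gn}(i), the iterates are those of \eqref{eq:admm}, and Lemma~\ref{lem:admm}(i) applies. The last claim holds because \eqref{eq:bfixed} implies the bound in Case (b).

(iii) Apply Lemma~\ref{lem:admm}(ii) with the radius $r$ of Lemma~\ref{lem:gn}(ii). By induction on $k$, each inner loop converges to the exact iterate \eqref{eq:xstep}. Thus $\x^{(k)}\to\x^\star$, and part (ii) gives convergence of the triple.
\end{proof}

\begin{corollary}[Linear models]
If all $\mb a_t$ and $\mb h_t$ are linear, then for every $\rho>0$ and every start the iterates converge to a KKT point, and $\x^{(k)}$ tends to the unique minimizer of $F$.
\end{corollary}

\begin{proof}
Here $\theta_1$ is a strongly convex quadratic, so Case (c) holds with $\rho_0$ small. One pass solves \eqref{eq:xstep}, and $F$ has exactly one stationary point. Apply Theorem~\ref{thm:main}(ii).
\end{proof}

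\section{Counterexamples}\label{sec:examples}
Both examples use $T=1$, $\lambda=1$, $\mb m_1^-=\mb0$, $\mb P_1^-=\mb I$, $y_1=0$, and $R_1=1$. The measurement function is $h_1=\sqrt{c+2\phi}$, where $\phi$ is $C^2$ with compact support and $c>2\max|\phi|$. Then $\theta_1=\frac12\|\x\|^2+\phi+c/2$, so up to a constant we may prescribe $\theta_1$ near a point as any $C^2$ function.

The matrices $\nabla^2\theta_1$ and $\mb H=h_1\nabla^2h_1$ are bounded independently of $\Om$ and $\rho$. Once $\rho\kappa_b^2$ is large, Case (b) holds and \eqref{eq:gn} holds everywhere. All hypotheses of \cite[Lemma~3]{Gao} are then satisfied, and the inner loops converge by Lemma~\ref{lem:gn}(i).

\subsection{A Minimizer That Is Not Isolated}
Take a scalar state, $\Om=1$, and
\[
F(1+\tau)=\text{const}+\tau^6\big(2+\sin(1/\tau)\big)
\]
for small $\tau$. For large $\rho$, Cases (a), (b), and (c) all hold. The point $1$ is a strict local minimizer, but strict local maximizers $x$ accumulate at it. Each gives a fixed point $(x,x,-1)$ of the algorithm. Convergence to a local minimum therefore fails for some starts, including starts arbitrarily close to a strict local minimum.

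\subsection{Oscillation in Case (b)}
For small $\varepsilon>0$, take $\rho=\varepsilon^{-2}$ and
\[
\Om=\begin{bmatrix}1&1\\1&-1\\0&\varepsilon\end{bmatrix}.
\]
Fix $\theta_1$ so that it equals $\text{const}+\frac12(x_1-3)^2-\frac12x_2^2$ near $(1,0)$. Then $\kappa_b^2=2$, and near $(1,0)$,
\[
F=\text{const}+\tfrac12(x_1-1)^2-\tfrac12x_2^2+\varepsilon|x_2|.
\]
Thus $(1,0)$ is an isolated local minimizer.

Let $\w=(1+a,1-a,0)$ and $\et=-(1,1,\rho b)$, with $a,b$ small. The gradient of the strongly convex function $f$ vanishes at $(1,a-\varepsilon b/2)$. The next pair $(\w,\et)$ therefore has the same form, with
\[
a^+=a-\varepsilon b/2,\qquad b^+=b+\varepsilon a^+ .
\]
This map preserves the positive definite form $2a^2-\varepsilon ab+b^2$ and fixes only the origin. Every small nonzero orbit stays on an ellipse and does not converge.

Here $\rho$ is arbitrarily large, while $L$, $\epsilon_h$, and $\kappa_b$ are fixed and $\|\Om\|^2\le3$. Bounds on these quantities alone cannot determine a valid threshold. Moreover, $\varepsilon/\sqrt3\le\kappa\le\varepsilon$, so the order $\kappa^{-2}$ in \eqref{eq:bfixed} is sharp.

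\section{Conclusion}
We have proved the convergence theorem for IEKS-ADMM together with a corrected form of its premise. The main step is one projection inequality, which gives descent at every iteration for an operator of any rank. The constant in \eqref{eq:bfixed} has not been optimized. For nonlinear models outside Case (b), convergence of the undamped inner loop is proved only locally, and Theorem~\ref{thm:main}(ii) assumes it for remote starts.

\appendices
\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\subsection{Case (c)}
Put $\gamma=(1/\rho_0-1)/4$. With $\rho=1$, condition \eqref{eq:threshold} gives
\begin{equation}\label{eq:const}
\gamma\ge\frac{9\|\Om\|^2}{2\kappa^2},\qquad \frac{\mu_0}{2\rho_0}\ge\frac{9L^2}{2\kappa^2}.
\end{equation}
Define $E=\Lambda+\gamma\|\dd\|^2$, where, by \eqref{eq:sign},
\[
\Lambda=\mathcal L(\x,\w;-\uu)=\theta_1(\x)+\ip{\uu}{\Om\x}+\tfrac12\|\dd\|^2 .
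\]
Property (iii) is immediate.

Let $g=\mu_0\|\Delta\x\|^2-\rho_0\|\Om\Delta\x\|^2$. By strong convexity, moving from $\x$ to the minimizer $\x^+$ lowers $\mathcal L(\cdot,\w^+;-\uu^+)$ by at least $\frac12(g+\|\Om\Delta\x\|^2)$. With \eqref{eq:du}, this gives
\begin{equation}\label{eq:one}
\begin{aligned}
\Delta\Lambda\le{}&\ip{\Delta\uu}{\Om\x}+\tfrac12\|\Delta\uu\|^2-\tfrac12\|\dd\|^2\\
&-\tfrac12\big(g+\|\Om\Delta\x\|^2\big).
\end{aligned}
\end{equation}
Next we repeat the residual estimate of convex ADMM \cite{He}. Strong convexity and \eqref{eq:grad}--\eqref{eq:sign} give
\begin{align*}
g\le\ip{\Delta\nabla\theta_1}{\Delta\x}&=-\ip{\Delta\uu+\Delta\dd}{\Delta\w+\Delta\dd}\\
&\le-\ip{\dd}{\Delta\dd}-\|\Delta\dd\|^2,
\end{align*}
that is,
\begin{equation}\label{eq:two}
\|\dd^+\|^2-\|\dd\|^2\le-\|\Delta\dd\|^2-2g .
\end{equation}
Put $\sigma=\frac3{2\kappa}\|\Om^\T\Delta\uu\|$. Adding $\gamma$ times \eqref{eq:two} to \eqref{eq:one} cancels $\|\Om\Delta\x\|^2$, and \eqref{eq:key} yields
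\[
\Delta E\le\sigma\|\dd\|-\tfrac12\|\dd\|^2-\Big(\frac{\mu_0}{2\rho_0}\|\Delta\x\|^2+\gamma\|\Delta\dd\|^2\Big).
\]
By \eqref{eq:grad}, $\|\Om^\T\Delta\uu\|^2\le2L^2\|\Delta\x\|^2+2\|\Om\|^2\|\Delta\dd\|^2$. The bracket is therefore at least $\sigma^2$ by \eqref{eq:const}. Hence $\Delta E\le-\frac14\|\dd\|^2$, which is (i).

For (ii), take $\tilde\x$ from Lemma~\ref{lem:sign}. The function $\theta_1+\ip{\uu}{\Om\,\cdot}$ equals $F$ at $\tilde\x$, and its gradient at $\x$ is $-\Om^\T\dd$. Thus
\[
F(\tilde\x)\le\theta_1(\x)+\ip{\uu}{\Om\x}+\Big(\frac{\|\Om\|}{\kappa}+\frac{L}{2\kappa^2}\Big)\|\dd\|^2 .
\]
By \eqref{eq:threshold} and $\mu_0\le L$, the last coefficient is at most $\frac1{19\rho_0}+\frac1{18\rho_0}\le\gamma+\frac12$. Hence $F(\tilde\x)\le E(\s)$.

\subsection{Case (a)}
This part is needed only to retain the exact constant of \cite{Gao}. As in the theory of envelope functions \cite{Giselsson,Themelis}, we regard a reflected proximal map as a gradient.

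Let $q=2L^2/(\kappa_a^2\mu_x)<1$, let $e(\z)$ be the minimum of \eqref{eq:f}, and put $\psi(\z)=\frac12\|\z\|^2-2e(\z)$. Since $X$ is continuous, $\nabla e(\z)=\z-\Om X(\z)$, and so $\nabla\psi(\z)=2\Om X(\z)-\z$. Let $\delta\z$, $\delta\x$, $\delta\mb r$ be the differences of $\z$, $X$, $\nabla\psi$ between any two points. The optimality condition $\nabla\theta_1(X)=\Om^\T(\z-\Om X)$ gives
\[
\kappa_a\|\delta\z-\Om\delta\x\|\le L\|\delta\x\|,\quad
\mu_x\|\delta\x\|^2\le\ip{\delta\z}{\Om\delta\x}.
\]
Hence $\|\delta\z-\delta\mb r\|^2\le q\ip{\delta\z}{\delta\z+\delta\mb r}$, or equivalently,
\[
(2+q)\ip{\delta\z}{\delta\mb r}\ge\|\delta\mb r\|^2+(1-q)\|\delta\z\|^2 .
\]
So $\psi$ is strongly convex, and $\nabla\psi^*=(\nabla\psi)^{-1}$ is strongly monotone with modulus $1/(2+q)$. Define
\begin{equation}\label{eq:Ea}
E(\s)=\max_{\z}\big\{e(\z)-\tfrac14\|\z-\s\|^2\big\}+\lambda\|\w\|_1+\tfrac12\|\uu\|^2 .
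\end{equation}
The maximum equals $\frac12\psi^*(\s)-\frac14\|\s\|^2$ and is attained at $\nabla\psi^*(\s)$. The other two terms form the Huber function, whose gradient is $\uu$. Therefore $2\nabla E=\nabla\psi^*-Z$, where $Z(\s)=\w-\uu$ is $1$-Lipschitz.

Since $\nabla\psi(Z(\s))=\s+2\dd$, we have $Z(\s)=\nabla\psi^*(\s+2\dd)$. For $0\le\tau\le1$ it follows that
\begin{align*}
&2\ip{\nabla E(\s+\tau\dd)}{\dd}\\
&\quad=\ip{\nabla\psi^*(\s+\tau\dd)-\nabla\psi^*(\s+2\dd)}{\dd}\\
&\qquad+\ip{Z(\s)-Z(\s+\tau\dd)}{\dd}
\le\Big(\tau-\frac{2-\tau}{2+q}\Big)\|\dd\|^2 .
\end{align*}
Integration gives (i) with $c_1=(1-q)/(8+4q)$. If $\dd=\mb0$, the maximizer in \eqref{eq:Ea} is $\w-\uu$, and substitution gives (iii).

Finally, $\Om X(\z)=\frac12(\z+\nabla\psi(\z))$ is the gradient of a $\frac12$-strongly convex function. So there is a $\tilde\z$ with $\Om X(\tilde\z)=\w$ and $\|\tilde\z-Z(\s)\|\le2\|\dd\|$. Since $X$ is Lipschitz, $\tilde\x=X(\tilde\z)$ is within a constant times $\|\dd\|$ of $\x$. Substituting $\tilde\z$ in \eqref{eq:Ea} gives
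\[
E(\s)-F(\tilde\x)\ge\tfrac12\|\w-\tilde\z\|^2+\tfrac12\|\uu\|^2-\tfrac14\|\w-\tilde\z+\uu\|^2 .
\]
The right side is nonnegative, which proves (ii).

\section{Proof of Lemma~\ref{lem:gn}}\label{app:gn}
(i) A GN step $\mb v$ satisfies $\nabla f(\x)=-\mb M(\x)\mb v$. If the iterates are bounded and $\mb v\to\mb0$, then $\nabla f\to\mb0$, so the iterates tend to $\hat\x$. This covers every convergent loop. In Case (b), Assumption~\ref{as:L} and $\mb M\succeq\rho\Om^\T\Om$ give
\begin{align*}
f(\x+\mb v)-f(\x)&\le-\mb v^\T\mb M\mb v+\tfrac L2\|\mb v\|^2+\tfrac\rho2\|\Om\mb v\|^2\\
&\le-\tfrac12(\rho\kappa_b^2-L)\|\mb v\|^2 .
\end{align*}
Hence, from every start, the iterates are bounded and $\mb v\to\mb0$.

(ii) Put $\mb G(\x,\x')=\mb I-\mb M(\x)^{-1}\nabla^2f(\x')$, which does not depend on $\z$. By \eqref{eq:gn}, $\|\mb G(\x^\star,\x^\star)\|<1$. Choose $r$ so that $\|\mb G\|\le q'<1$ when both arguments are within $3r$ of $\x^\star$. We have
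\[
\x+\mb v-\hat\x=\int_0^1\mb G\big(\x,\hat\x+\tau(\x-\hat\x)\big)(\x-\hat\x)\,\mathrm d\tau .
\]
By induction, the iterates stay within $2r$ of $\hat\x$, and each step multiplies their distance to $\hat\x$ by at most $q'$.

\begin{thebibliography}{99}
\bibitem{Gao} R. Gao, F. Tronarp, and S. S\"arkk\"a, ``Iterated extended Kalman smoother-based variable splitting for $L_1$-regularized state estimation,'' arXiv:1903.08605, 2019.
\bibitem{LiPong} G. Li and T. K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{Wang} Y. Wang, W. Yin, and J. Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol.~78, 2019.
\bibitem{Themelis} A. Themelis and P. Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
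\bibitem{Xie} X. Xie, L. Yang, and Q. Li, ``Local convergence analysis of ADMM for nonconvex composite optimization,'' arXiv:2603.20751, 2026.
\bibitem{Lin} H. Lin, J. Yang, S. Chen, and S. Ma, ``Fixed-parameter ADMM for nonconvex nonsmooth optimization,'' arXiv:2612.33172, 2026.
\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\bibitem{Zhang} J. Zhang and Z.-Q. Luo, ``A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization,'' arXiv:2006.16440, 2020.
\bibitem{Eckstein} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol.~55, 1992.
\bibitem{Bertsekas} D. P. Bertsekas, \emph{Nonlinear Programming}, 2nd ed. Athena Scientific, 1999.
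\bibitem{Bell} B. M. Bell, ``The iterated Kalman smoother as a Gauss--Newton method,'' \emph{SIAM J. Optim.}, vol.~4, 1994.
\bibitem{Bryson} A. E. Bryson and M. Frazier, ``Smoothing for linear and nonlinear dynamic systems,'' Aeronautical Systems Division, Tech. Rep. TDR-63-119, 1963.
\bibitem{He} B. He and X. Yuan, ``On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers,'' \emph{Numer. Math.}, vol.~130, 2015.
\bibitem{Giselsson} P. Giselsson and M. F\"alt, ``Envelope functions: Unifications and further properties,'' arXiv:1606.01327, 2016.
\end{thebibliography}

\end{document}
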